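# ExpTime Tableaux for Type PDL with Converse and Nominals, and a Tight Bound for Type PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type PDL (τPDL) adds precondition-effect processes and capability statements to Propositional Dynamic Logic. Kritsimallis and Refanidis decided its satisfiability problem, without backward operators, in time $2^{O(N^2)}$, where $N$ is a weighted size of the input. They left the extension to converse open. We give a deterministic elimination tableau for τPDL, in its relational semantics, extended with converse (also inside capability statements), nominals and the universal modality. For a formula of length $n$ with $k$ nominals and $m$ atomic programs, it runs in time $2^{O((k+1)n+k^2m)}$. The extended logic is therefore ExpTime-complete. Its satisfiable formulas have models with $2^{O(n)}$ states. For fixed $k$, and in particular for τPDL with or without converse, the running time is $2^{O(n)}$, which is optimal up to the constant in the exponent. For unbounded $k$ it is $2^{O(n^3)}$, and time $2^{o(n^3)}$ is impossible unless nondeterministic cubic time can be simulated in deterministic time $2^{o(n^3)}$.

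## 1 Introduction

Satisfiability in Propositional Dynamic Logic (PDL) is ExpTime-complete. The lower bound is due to Fischer and Ladner [FL79]. The upper bound is due to Pratt [Pra79], who builds all locally consistent sets of formulas and repeatedly deletes those whose demands cannot be met. Kaminski, Schneider and Smolka [KSS11] extended this method to nominals, converse and difference modalities. Goal-directed ExpTime tableaux are known for PDL with converse [GW10] and for PDL with nominals [Ngu17].

Hartonas [Har13, Har14] introduced τPDL to describe agents whose actions are known only through their specifications. A term $\varphi\Rightarrow\psi$ stands for the actions with precondition $\varphi$ and effect $\psi$, and $C_\imath A$ says that agent $\imath$ is capable of $A$. A capability statement asserts an inclusion between binary relations on the whole model, so the procedures above do not cover it. Hartonas proved a NExpTime upper bound.

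To our knowledge, the best result so far is that of Kritsimallis and Refanidis [KR19, Lemma 5.22 and Theorem 5.23]. Their tableau algorithm runs in time $2^{O(N^2)}$. The size $N$ is at least proportional to the length of the formula and can be exponential in it: an atomic program under $j$ nested stars has size $2^{j+1}-1$. They omit Hartonas's backwards possibility operator, a weak form of converse, and ask for an extension to that operator or to converse itself.

Here we treat converse, together with nominals and the universal modality, and we determine the running time in terms of the ordinary length $n$. With $k$ nominals and $m$ atomic programs, satisfiability is decidable in time
$$2^{O((k+1)n+k^2m)},$$
and a satisfiable formula has a model with $2^{O(n)}$ states (Theorem 5.3). For the language of [KR19], this lowers the exponent from quadratic in $N$ to linear in $n$. A linear exponent is necessary for both time and model size (Theorem 5.6). With unboundedly many nominals our exponent is cubic, and we prove a matching conditional lower bound (Theorem 5.7).

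We take two ideas from [KR19]. All precondition-effect terms can be expressed through a single process $\Omega$. Also, a negated capability must be witnessed by a transition lying outside every process of which the agent is capable. We use Pratt's elimination method, guess the labels of named states as in [KSS11], and represent programs by automata as in [HS85].

The main difficulty is to preserve the witnesses. Once converse occurs in capabilities, a witness may have to be a transition that *no sequence of actions can undo*. Identifying states with equal labels creates cycles and can destroy this property. Copying states is a familiar way to separate relations [GP90], and it appears in [KR19] as shadow states, but named states cannot be copied. We therefore arrange copies of the unnamed states in layers, so that a witness can be undone only by a path through a named state. Whether such a path exists can be read from the labels of the two endpoints.

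Unlike the algorithm of [KR19], ours does not work on the fly. Our results concern the language covered and the worst-case bounds.

Section 2 presents the logic and a closure of linear size. Section 3 defines Hintikka structures and turns them into models. Section 4 gives the algorithm and examples. Section 5 proves soundness, completeness, and the upper and lower bounds. Section 6 concludes.

## 2 Type PDL and Preliminaries

### 2.1 Syntax

Let $p$ range over atomic formulas, $o$ over nominals, $a$ over atomic programs and $\imath$ over agents. Formulas $\varphi$, *basic terms* $B$ and process terms $A$ are given by
$$
\begin{aligned}
\varphi&::=p\mid o\mid\neg\varphi\mid\forall A.\varphi\mid C_\imath A\mid\Box\varphi,\\
B&::=a\mid a^-\mid\varphi\Rightarrow\varphi\mid(\varphi\Rightarrow\varphi)^-,\\
A&::=B\mid\varphi\mid AA\mid A+A\mid A^*.
\end{aligned}
$$
Here $\forall A.\varphi$ is the box of PDL, a formula used as a process is a test, and $\Box$ is the universal modality. By τPDL we mean the language of [KR19], which has no converse, nominals or $\Box$.

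We write $\exists A.\varphi$ for $\neg\forall A.\neg\varphi$ and $\varphi\to\psi$ for $\forall\varphi.\psi$. The connectives $\wedge,\vee$ and the constants $\mathtt{tt},\mathtt{ff}$ are defined as usual, and $\Omega$ is $\mathtt{tt}\Rightarrow\mathtt{tt}$. The *length* of a formula is the number of nodes of its syntax tree. We assume that the symbols of a formula of length $n$ have names of $O(\log n)$ bits.

The converse of an arbitrary term is defined by
$$(A_1A_2)^-=A_2^-A_1^-,\quad (A_1+A_2)^-=A_1^-+A_2^-,\quad (A^*)^-=(A^-)^*,\quad \varphi^-=\varphi,\quad A^{--}=A.$$
Applying these rules at most doubles the length.

### 2.2 Standard Relational Semantics

**Definition 2.1.** A *premodel* $\mathcal M$ consists of:

- a nonempty set $W$ of states;
- relations $R_a\subseteq W^2$, and a reflexive and transitive relation $R_\Omega$ containing every $R_a$;
- a valuation $\rho$ of atomic formulas and nominals, each $\rho(o)$ being a singleton;
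- a relation $\imath^{\mathcal M}(w)\subseteq W^2$ for each agent $\imath$ and state $w$.

The operators of PDL have their usual meaning, and $\Box\varphi$ holds iff $\varphi$ holds at all states. Further,
$$R_{\varphi\Rightarrow\psi}=\{(u,v)\in R_\Omega\mid u\not\models\varphi\text{ or }v\models\psi\},\qquad R_{B^-}=R_B^{-1}.$$
For basic $B$, we put $w\models C_\imath B$ iff $R_B\subseteq\imath^{\mathcal M}(w)$. A statement $C_\imath\varphi$ always holds, and
$$
\begin{aligned}
C_\imath(A_1A_2)&\equiv C_\imath A_1\wedge\forall A_1.C_\imath A_2,\\
C_\imath(A_1+A_2)&\equiv C_\imath A_1\wedge C_\imath A_2,\\
C_\imath A^*&\equiv\forall A^*.C_\imath A.
\end{aligned}\tag{1}
$$
A *model* is a premodel that is *normal*: each $\imath^{\mathcal M}(w)$ is a union, possibly empty, of relations of basic terms. A formula is *satisfiable* if it holds at a state of a model.

**Remark 2.2.** Restricted to τPDL, this is the semantics of [Har14, KR19]. There, $R_{\varphi\Rightarrow\psi}$ must be the union of those relations $R_A$ that lead from $\varphi$-states only to $\psi$-states, where $A$ ranges over compositions of atomic programs, tests and precondition-effect terms. By [KR19, Lemma 2.3, Corollary 2.5 and Lemma 2.7], every model in that sense has the form of Definition 2.1.

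Conversely, our $R_{\varphi\Rightarrow\psi}$ contains each such $R_A$, because $R_A\subseteq R_\Omega$, and it is itself one of them. The greatest fixed point used there for $C_\imath A^*$ is the set defined by $\forall A^*.C_\imath A$.

When adding converse, we use the same capability clause for all basic terms, and we do not require $R_\Omega$ to be symmetric. Symmetry would create new validities in τPDL, such as $p\to\forall\Omega.\exists\Omega.p$.

### 2.3 Preliminaries

Fix an input formula $\varphi_0$ of length $n$, with $k$ nominals and $m$ atomic programs. Let $O$ consist of its nominals and one fresh nominal $o_0$. Let $\Lambda$ consist of its atomic programs and one extra letter $\omega$. A subset of $\Lambda$ is *closed* if it is empty or contains $\omega$. In a premodel we put $R_\omega=R_\Omega$ and
$$Y(w,w')=\{x\in\Lambda\mid(w,w')\in R_x\}.$$
This set is always closed.

An occurrence of a subterm in a process term is *outer* if it is not strictly inside a test or a basic term.

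**Definition 2.3.** The *closure* $cl$ is the least set of formulas that:

- contains $\varphi_0$, and contains $\exists\Omega.o$ and $\exists\Omega^-.o$ for all $o\in O$;
- is closed under subformulas, including those inside process terms;
- contains $C_\imath B$ whenever it contains $C_\imath A$ and the basic term $B$ has an outer occurrence in $A$.

A member of $cl$ is *compound* if it has the form $\forall A.\psi$, or the form $C_\imath A$ with $A$ not basic.

Unfolding (1) duplicates subterms. To avoid this, we give each compound formula a single automaton that searches for a refutation of it. The states of these automata are called *positions*. An arc is labelled by $\varepsilon$, by a step $x$ or $x^-$ with $x\in\Lambda$, or by a test $\theta?$ or $\overline\theta?$ with $\theta\in cl$. A set *passes* $\theta?$ if it contains $\theta$, and it passes $\overline\theta?$ otherwise.

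We define a graph $G(A,q,q')$ with entry $q$ and exit $q'$ by recursion.

- For $a$, $a^-$ or a test, it is a single arc with that label.
- For $A_1+A_2$, it is the union of $G(A_1,q,q')$ and $G(A_2,q,q')$, with disjoint inner positions.
- For $A_1A_2$, it is the union of $G(A_1,q,r)$ and $G(A_2,r,q')$, with $r$ fresh.
- For $A^*$, it is $G(A,r,r')$, with $r,r'$ fresh, together with $\varepsilon$-arcs $q\to r$, $r'\to r$ and $r\to q'$.
- For $\varphi\Rightarrow\psi$ and its converse, it is obtained by the preceding rules from the respective expressions
$$\overline\varphi?\,\omega^*+\omega^*\,\psi?\qquad\text{and}\qquad(\omega^-)^*\,\overline\varphi?+\psi?\,(\omega^-)^*.$$

No arc of $G(A,q,q')$ enters $q$ or leaves $q'$.

**Definition 2.4.** For a compound formula $\delta$ with process term $A$, the automaton $G_\delta$ consists of $G(A,q_\delta,q'_\delta)$ and the following arcs to a final position $z$.

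- If $\delta=\forall A.\psi$, there is an arc from $q'_\delta$ labelled $\overline\psi?$.
- If $\delta=C_\imath A$, then for each outer occurrence of a basic term $B$ in $A$ there is an *escape arc*, labelled $\overline{C_\imath B}?$, from the entry of the graph of that occurrence.

Different automata share only $z$. The set of all positions is $Q$.

Every formula tested in $G_\delta$ is shorter than $\delta$. If $\delta$ contains no capability operator, then neither does any tested formula.

**Lemma 2.5.** The sets $cl$ and $Q$ have $O(n)$ elements.

*Proof.* The formulas in the first clause of Definition 2.3 have total length $O(n)$. Each node of their syntax trees contributes at most one subformula and at most one statement $C_\imath B$. The latter statements are not compound. Each process node is outer in the term of just one modality or capability statement, and contributes a bounded number of positions to its automaton, if there is one. ∎

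**Definition 2.6.** A *labelled structure* is a triple $(V,E,L)$ with $E:V^2\to2^\Lambda$ and $L:V\to2^{cl\cup Q}$. A *run* is a finite sequence of pairs in $V\times Q$. It may move from $(u,q)$ to $(v,q')$ along an arc $q\to q'$ in the following cases:

- the label is $x$ and $x\in E(u,v)$;
- the label is $x^-$ and $x\in E(v,u)$;
- $u=v$, and the label is $\varepsilon$ or a test passed by $L(u)$.

A run is *accepting* if its last position is $z$.

**Lemma 2.7.** Let $\mathcal M$ be a premodel and $(W,E,L)$ a labelled structure on its states. Suppose that the $a$-edges form $R_a$ for each atomic $a\in\Lambda$, and that the reflexive transitive closure of the $\omega$-edges is $R_\Omega$. Let $\delta$ be compound, and suppose that $\theta\in L(w)$ iff $w\models\theta$, for all $w$ and all $\theta$ tested in $G_\delta$. Then $w\not\models\delta$ iff there is an accepting run from $(w,q_\delta)$.

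*Proof.* By induction on the outer subterms $A$ of the term of $\delta$, there is a run in $G(A,q,q')$ from $(u,q)$ to $(v,q')$ iff $(u,v)\in R_A$. For precondition-effect terms and their converses this is Definition 2.1. The other cases are the usual translation of regular expressions into automata. This proves the lemma for $\delta=\forall A.\psi$.

For a capability statement, say that $u$ *escapes* $A$ if some run from $(u,q)$ uses arcs of $G(A,q,q')$ and then one of the escape arcs of this occurrence of $A$. We show by induction that $u$ escapes $A$ iff $u\not\models C_\imath A$.

A test has no escape arc. A basic term $B$ has one, at its entry, which cannot be re-entered, and this arc can be taken iff $u\not\models C_\imath B$. For the other terms, the construction gives the following.

- $u$ escapes $A_1+A_2$ iff it escapes $A_1$ or $A_2$.
- $u$ escapes $A_1A_2$ iff it escapes $A_1$ or has an $R_{A_1}$-successor that escapes $A_2$.
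- $u$ escapes $A^*$ iff it has an $R_{A^*}$-successor that escapes $A$.

These are the negations of the clauses (1). ∎

## 3 Hintikka Structures

We now describe finite certificates of satisfiability, beginning with their local conditions.

**Definition 3.1.** A *Hintikka set* is a set $t\subseteq cl\cup Q$ such that:

- (T1) for $\neg\psi\in cl$, $\neg\psi\in t$ iff $\psi\notin t$;
- (T2) for compound $\delta$, $\delta\in t$ iff $q_\delta\notin t$;
- (T3) $z\in t$, and $q'\in t$ implies $q\in t$ for each arc $q\to q'$ labelled by $\varepsilon$ or by a test passed by $t$;
- (T4) $\Box\psi\in t$ implies $\psi\in t$.

For Hintikka sets $t,t'$, let $K(t,t')$ be the set of all $x\in\Lambda$ such that, for each $y\in\{x,\omega\}$:

- $q'\in t'$ implies $q\in t$, for each arc $q\xrightarrow{y}q'$;
- $q'\in t$ implies $q\in t'$, for each arc $q\xrightarrow{y^-}q'$.

The set $K(t,t')$ is closed.

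**Definition 3.2.** A *tableau* is a finite labelled structure $(V,E,L)$ in which:

- all labels are Hintikka sets, and they contain the same $\Box$-formulas;
- each $E(u,v)$ is a closed subset of $K(L(u),L(v))$;
- each $o\in O$ lies in the label of exactly one node $v_o$, and $\varphi_0\in L(v_{o_0})$.

The nodes $v_o$ are *named*, and the others are *anonymous*.

To refute a capability we need a pair of states and information about the relations between them in both directions.

**Definition 3.3.** A *profile* in a tableau is a tuple $\pi=(u,v,Z,Z')$ with $u,v\in V$ and $Z,Z'\subseteq\Lambda$. Its *mirror* is $(v,u,Z',Z)$. For the basic terms occurring in $cl$, we define:

- $\pi\Vdash a$ iff $a\in Z$;
- $\pi\Vdash\varphi\Rightarrow\psi$ iff $\omega\in Z$, and $\varphi\notin L(u)$ or $\psi\in L(v)$;
- $\pi\Vdash B^-$ iff the mirror of $\pi$ satisfies $\Vdash B$.

The relation $\Vdash$ is monotone in $Z$ and $Z'$.

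**Definition 3.4.** Put $J(u,v)=\{\omega\}$ if there is an $o\in O$ with $\exists\Omega.o\in L(u)$ and $\exists\Omega^-.o\in L(v)$. Otherwise put $J(u,v)=\emptyset$. The *links* of a tableau are the following profiles:

- (a) $\big(u,v,\,E(u,v)\cup J(u,v),\,E(v,u)\cup J(v,u)\big)$, where $u$ or $v$ is named;
- (b) $\big(u,v,\{x,\omega\},J(v,u)\big)$ and its mirror, where $u,v$ are anonymous, possibly equal, and $x\in E(u,v)$.

A link of kind (b) records a way back from $v$ to $u$ only if there is one through a named node. It ignores all other return paths in the tableau. Lemma 3.6 shows that this is legitimate.

**Definition 3.5.** A *Hintikka structure* is a tableau in which every node $v$ satisfies the following conditions.

- (H1) For each $q\in Q\cap L(v)$, there is an accepting run from $(v,q)$.
- (H2) For each $\Box\psi\in cl\setminus L(v)$, some node has a label without $\psi$.
- (H3) For each $C_\imath B\in cl\setminus L(v)$ with $B$ basic, there is a link $\pi$ such that $\pi\Vdash B$, and $\pi\nVdash B'$ for all basic $B'$ with $C_\imath B'\in L(v)$.

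**Lemma 3.6.** If $(V,E,L)$ is a Hintikka structure, then $\varphi_0$ has a model with at most $(m+2)|V|$ states. In this model each $\imath^{\mathcal M}(w)$ is a union of relations of basic terms that occur in $\varphi_0$.

*Proof.* Let $S$ be the set of named nodes, and put
$$W=S\cup\big((V\setminus S)\times(\{0\}\cup\Lambda)\big).$$
The second component of an unnamed state is its *layer*. Let $h:W\to V$ be the projection, and write $L(w)$ for $L(hw)$. Define the edges by
$$
F(w,w')=\begin{cases}
E(hw,hw')&\text{if $w$ or $w'$ is named, or both are in the same layer,}\\
\{x,\omega\}&\text{if $w$ is in layer $0$, $w'$ is in layer $x$, and $x\in E(hw,hw')$,}\\
\emptyset&\text{otherwise.}
\end{cases}
$$
Each $F(w,w')$ is a closed subset of $E(hw,hw')$. The set $S$ together with any one layer is a copy of the tableau.

For atomic $a\in\Lambda$, let $R_a$ consist of the $a$-edges. All other atomic programs are empty. Let $R_\Omega$ be the reflexive transitive closure of the $\omega$-edges. It contains every $R_a$, because the sets $F(w,w')$ are closed. An atomic formula or a nominal of $O$ holds at the states whose labels contain it. All other nominals denote $v_{o_0}$. Finally, put
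$$
\begin{aligned}
\pi(w,w')&=\big(hw,hw',Y(w,w'),Y(w',w)\big),\\
\widehat R_B&=\{(w,w')\mid\pi(w,w')\Vdash B\},\\
\imath^{\mathcal M}(w)&=\bigcup\{\widehat R_B\mid B\text{ basic},\ C_\imath B\in L(w)\}.
\end{aligned}
$$
These definitions use only labels and edges, so they determine a premodel $\mathcal M$. We prove that, for all $\theta\in cl$ and $w\in W$,
$$\theta\in L(w)\iff w\models\theta.\tag{2}$$

*Step 1: runs.* A position $q$ belongs to $L(w)$ iff $(W,F,L)$ has an accepting run from $(w,q)$. For the forward direction, take the run given by (H1) inside a copy of the tableau that contains $w$. For the other direction, go backwards along the run, using (T3) and the inclusion $F(u,v)\subseteq K(L(u),L(v))$.

*Step 2: formulas without capabilities.* We use induction on length. Atomic formulas and nominals satisfy (2) by definition, and negations by (T1). For $\Box\psi$, use (T4), (H2) and the agreement of all labels on $\Box$-formulas. For a compound formula, combine (T2), Step 1 and Lemma 2.7.

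In particular, (2) holds for $\exists\Omega.o$ and $\exists\Omega^-.o$. Hence
$$J(hw,hw')\ne\emptyset\iff w\,R_\Omega\,c\,R_\Omega\,w'\text{ for some }c\in S.\tag{3}$$

*Step 3: every link equals $\pi(w,w')$ for some states $w,w'$.* For a link of kind (a), choose any $w,w'$ with $hw=u$ and $hw'=v$. Then $F(w,w')=E(u,v)$. One of the two states is named, so (3), reflexivity and transitivity give that $wR_\Omega w'$ iff $J(u,v)\neq\emptyset$. Thus $Y(w,w')=E(u,v)\cup J(u,v)$. The same argument applies to $Y(w',w)$.

For a link $(u,v,\{x,\omega\},J(v,u))$ of kind (b), choose $w=(u,0)$ and $w'=(v,x)$. Then $Y(w,w')=\{x,\omega\}$. Since $F(w',w)=\emptyset$, the set $Y(w',w)$ contains no atomic program. Every edge that leaves layer $x$ ends in $S$, so every path from $w'$ to $w$ visits $S$. By (3), $Y(w',w)=J(v,u)$. The mirror of the link is $\pi(w',w)$.

*Step 4: all formulas.* Repeat the induction of Step 2 for all of $cl$. The only new case is $C_\imath B$ with $B$ basic. The induction hypothesis for the formulas inside $B$ gives $R_B=\widehat R_B$. If $C_\imath B\in L(w)$, then $R_B\subseteq\imath^{\mathcal M}(w)$ by definition. Otherwise, (H3) and Step 3 give a pair in $\widehat R_B$ that lies in no $\widehat R_{B'}$ with $C_\imath B'\in L(w)$. Then $R_B\not\subseteq\imath^{\mathcal M}(w)$.

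This proves (2), so $v_{o_0}\models\varphi_0$. It also gives $\widehat R_B=R_B$ for every term used in the definition of $\imath^{\mathcal M}(w)$. Hence $\mathcal M$ is normal and has the stated form. It has $m+2$ layers, which gives the size bound. ∎

## 4 The Tableau-based Satisfiability Algorithm

### 4.1 Basic Definitions

The algorithm tries every possible description of the named states.

**Definition 4.1.** A *kernel* is a pair $(S,E_0)$ such that:

- $S$ is a set of Hintikka sets, each containing a nominal, and all containing the same $\Box$-formulas;
- each $o\in O$ lies in exactly one member of $S$, and the member containing $o_0$ contains $\varphi_0$;
- for all $c,c'\in S$, $E_0(c,c')$ is a closed subset of $K(c,c')$.

A witness with one named endpoint depends on the exact edges between its endpoints. Recording the edges from an anonymous node to all named nodes could take about $km$ bits. However, such a witness involves only one named node, so it suffices to record the edges to that one.

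**Definition 4.2.** The *initial tableau* of a kernel $(S,E_0)$ has the members of $S$ as named nodes, each being its own label. Its anonymous nodes are all tuples $v=(t,c,Z,Z')$ such that:

- $t$ is a Hintikka set that contains no nominal and has the same $\Box$-formulas as the members of $S$;
- $c\in S$, and the sets $Z\subseteq K(t,c)$ and $Z'\subseteq K(c,t)$ are closed.

For such a node, put $L(v)=t$, $E(v,c)=Z$ and $E(c,v)=Z'$. We call $c$ the *anchor* of $v$. On $S^2$, let $E=E_0$. For all remaining pairs, put $E(u,v)=K(L(u),L(v))$.

### 4.2 The Algorithm

**Procedure** `isSat`$(\varphi_0)$

1. For each kernel:
   1. Build its initial tableau.
   2. While some anonymous node violates (H1), (H2) or (H3) in the current tableau, delete that node.
   3. If all named nodes satisfy (H1)–(H3), return `true`.
2. Return `false`.

Deleting an anonymous node from a tableau leaves a tableau. Runs and links are always computed among the remaining nodes.

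### 4.3 Examples

**Example 4.3.** The formula $C_\imath\Omega^-\wedge\neg C_\imath a$ requires an $a$-transition that cannot be undone. A link $(u,v,\{a,\omega\},\emptyset)$ meets this requirement, even if $u=v$. Lemma 3.6 realizes it by an edge from layer $0$ to layer $a$. If we add the conjunct $\Box(\exists\Omega.o\wedge\exists\Omega^-.o)$, then $J(v,u)=\{\omega\}$ for all nodes, and no such link exists. The new formula is indeed unsatisfiable, since it forces $R_\Omega=W^2$.

**Example 4.4.** Let $o,o'$ denote the states $c,c'$. The formula
$$C_\imath(o\Rightarrow\mathtt{ff})\wedge C_\imath(\mathtt{tt}\Rightarrow\neg o')$$
holds at $w$ iff $R_\Omega\setminus\{(c,c')\}\subseteq\imath^{\mathcal M}(w)$. Under this condition, $\neg C_\imath b$ forces $(c,c')\in R_b$, while $C_\imath b\wedge\neg C_\imath\Omega$ forces $(c,c')\notin R_b$. Thus capabilities can inspect individual edges of the kernel.

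## 5 Correctness and Complexity

### 5.1 Soundness

**Theorem 5.1 (Soundness).** If `isSat`$(\varphi_0)$ returns `true`, then $\varphi_0$ is satisfiable.

*Proof.* When the procedure returns `true`, the current tableau is a Hintikka structure. Apply Lemma 3.6. ∎

### 5.2 Completeness

**Theorem 5.2 (Completeness).** If $\varphi_0$ holds at a state of a premodel, then `isSat`$(\varphi_0)$ returns `true`.

*Proof.* Let $w_0\models\varphi_0$ in $\mathcal M$. Since $o_0$ is fresh, we may assume that it denotes $w_0$. Consider the labelled structure on $W$ with edges $Y$, in which each state is labelled by the formulas of $cl$ true there. Let $t(w)$ consist of these formulas and of all $q$ such that $(w,q)$ has an accepting run.

Each $t(w)$ is a Hintikka set. Conditions (T1) and (T4) follow from the semantics, (T2) from Lemma 2.7, and (T3) from prefixing a move to a run. Prefixing a move also shows that $Y(w,w')\subseteq K(t(w),t(w'))$.

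Call a state named if a member of $O$ denotes it. Distinct named states $c$ have distinct sets $t(c)$. These sets form a kernel, with $E_0(t(c),t(c'))=Y(c,c')$. We show that the procedure succeeds on this kernel.

In its initial tableau, a named state $c$ is *represented* by $t(c)$. An unnamed state $w$ is represented by each of the nodes
$$\big(t(w),\,t(c),\,Y(w,c),\,Y(c,w)\big),\qquad c\text{ named}.$$
Whenever $u,v$ represent $w,w'$, we have
$$Y(w,w')\subseteq E(u,v)\qquad\text{and}\qquad J(u,v)\subseteq Y(w,w').\tag{4}$$
The first inclusion follows from Definition 4.2, and the second from the transitivity of $R_\Omega$.

We claim that, as long as all representatives are present, none of them violates (H1)–(H3). It then follows that none is ever deleted and that the named nodes pass the final check.

For (H1), replace the states of an accepting run by fixed representatives, starting with the node in question. By (4), the result is a run of the tableau. For (H2), take a representative of a state where $\psi$ fails.

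For (H3), suppose that $w\not\models C_\imath B$, and choose $(w_1,w_2)\in R_B\setminus\imath^{\mathcal M}(w)$. This pair lies in no $R_{B'}$ with $B'$ basic and $w\models C_\imath B'$. For any representatives $u,v$ of $w_1,w_2$, the profile
$$\pi=\big(u,v,Y(w_1,w_2),Y(w_2,w_1)\big)$$
satisfies $\pi\Vdash B'$ iff $(w_1,w_2)\in R_{B'}$. So $\pi$ has the property required by (H3), although it need not be a link.

Suppose first that $w_1$ or $w_2$ is named. If the other is unnamed, choose its representative whose anchor is the named one. Then $E(u,v)=Y(w_1,w_2)$ and $E(v,u)=Y(w_2,w_1)$. By (4), $\pi$ is a link of kind (a).

Suppose now that both are unnamed and that $B$ is not a converse. Let $x=a$ if $B=a$, and let $x=\omega$ if $B$ is a precondition-effect term. By (4), $x\in E(u,v)$, so
$$\pi'=\big(u,v,\{x,\omega\},J(v,u)\big)$$
is a link, and $\pi'\Vdash B$. Its two sets of letters are contained in those of $\pi$, again by (4). By monotonicity, $\pi'\nVdash B'$ whenever $\pi\nVdash B'$. Thus $\pi'$ is the required link. If $B$ is a converse, make the same construction for $B^-$ and $(w_2,w_1)$, and take the mirror. ∎

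### 5.3 Complexity

**Theorem 5.3 (Complexity).** Let $\varphi_0$ be a formula of τPDL with converse, nominals and the universal modality, of length $n$, with $k$ nominals and $m$ atomic programs. The procedure `isSat` decides its satisfiability in deterministic time $2^{O((k+1)n+k^2m)}$. If $\varphi_0$ is satisfiable, it has a model with $2^{O(n)}$ states. The implied constants do not depend on $k$, $m$ or the number of agents.

*Proof.* Correctness follows from Theorems 5.1 and 5.2. By Lemma 2.5, there are $2^{O(n)}$ Hintikka sets. A kernel is specified by $k+1$ such sets and at most $(k+1)^2$ subsets of $\Lambda$. Since $k,m\le n$, the kernels can be enumerated in time
$$2^{O((k+1)n+(k+1)^2(m+1))}=2^{O((k+1)n+k^2m)}.$$

An initial tableau has at most $(k+1)(1+2^{O(n)}4^{m+1})=2^{O(n)}$ nodes. Condition (H1) is a reachability question in a graph on $V\times Q$. Condition (H2) requires a scan of $V$. Condition (H3) requires a scan of the $O((m+1)|V|^2)$ links. There are at most $|V|$ deletions, so each kernel takes time polynomial in $|V|$ and $n$, which is $2^{O(n)}$.

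The bound on models follows from Theorem 5.2, the bound on $|V|$ and Lemma 3.6. ∎

**Corollary 5.4.** Satisfiability for the extended language is ExpTime-complete. For any fixed number of nominals it is decidable in time $2^{O(n)}$. The bound $2^{O(n)}$ also holds for the satisfiability problem of τPDL as defined in [KR19].

*Proof.* Hardness is inherited from PDL [FL79], and the upper bounds follow from Theorem 5.3. If $\varphi_0$ belongs to τPDL, then the capabilities in the model of Lemma 3.6 are unions of relations of τPDL terms. By Remark 2.2, this is a model in the sense of [KR19]. Conversely, Theorem 5.2 applies to every model in that sense, with nominals interpreted arbitrarily. ∎

### 5.4 Lower Bounds

We use the theorem of Chandra, Kozen and Stockmeyer [CKS81] that alternating linear space equals deterministic time $2^{O(\ell)}$, where $\ell$ is the input length, and that alternating logarithmic space equals polynomial time. The first reduction follows the standard method of [FL79], with configurations written along paths as in [SC85]. We give it in full because we need its length to be linear, and because we extend it afterwards.

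Let $T$ be a one-tape alternating machine that uses fewer than $s=O(\ell)$ cells. By adding a clock, we may assume that all its computations halt. Give each configuration a $0$-successor and a $1$-successor, possibly equal. Halting configurations are their own successors, and accepting ones count as universal. A set of configurations is *winning* if it contains:

- the initial configuration, and no rejecting one;
- both successors of each of its universal members;
- a successor of each of its existential members.

Since all computations halt, $T$ accepts iff there is a winning set.

Write a configuration as a word $D_1\cdots D_s$ over a fixed alphabet, with the machine state attached to the scanned symbol and with a separator $D_s=\#$. Put $D_0=\#$. There are functions $f_0,f_1$ such that, for $1\le j<s$, symbol $j$ of the $e$-successor is $f_e(D_{j-1},D_j,D_{j+1})$. We choose them so that $f_e(\alpha,\beta,\gamma)=\#$ iff $\beta=\#$.

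Take an atomic formula $P_\sigma$ for each symbol $\sigma$, and one more atomic formula $d$. Write $d_1=d$ and $d_0=\neg d$. For the initial configuration $D$, let
$$\mathit{Init}=P_\#\wedge\forall a.\big(P_{D_1}\wedge\forall a.(P_{D_2}\wedge\cdots\wedge\forall a.P_{D_s})\big).$$
Let $\Theta$ be the conjunction of the following, for $e=0,1$ and all symbols $\alpha,\beta,\gamma$:

1. exactly one $P_\sigma$ holds, this $\sigma$ contains no rejecting state, and $\exists a.\mathtt{tt}$;
2. $(\neg P_\#\wedge d_e)\to\forall a.d_e$;
3. $P_\alpha\to\forall a.\big(P_\beta\to\forall a.\big(P_\gamma\to(\forall a.)^{s-1}(d_e\to P_{f_e(\alpha,\beta,\gamma)})\big)\big)$;
4. $P_\alpha\to(\exists a.)^s d_e$, if $\alpha$ contains a universal state.

Exponents denote repeated modalities. Both formulas have length $O(\ell)$ and are computable in polynomial time, and their vocabulary depends only on $T$. The *blocks* of an infinite $a$-path $w_0w_1\cdots$ are the segments $w_{is+1}\cdots w_{is+s}$, for $i\geq0$.

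**Lemma 5.5.**

- (i) Suppose that $w_0\models\mathit{Init}\wedge\forall a^*.\Theta$. Then the words spelled by the blocks of the infinite $a$-paths from $w_0$ form a winning set.
- (ii) Every winning set yields an $a$-tree whose root satisfies $\mathit{Init}$, whose states all satisfy $\Theta$, and whose blocks spell members of the set. The tree branches only at separators.

*Proof.* (i) The first block of a path spells the initial configuration. If a block spells $D$, then by clause 3 the next block has a separator exactly at its end. By clause 2, $d$ has a constant value $e$ on that block. By clause 3 again, the block spells the $e$-successor of $D$. By clause 1, no block is rejecting, and every finite path extends to an infinite one.

Suppose that a block spells a universal $D$, with the head at $w$, and let $e\in\{0,1\}$. By clause 4, we can redirect the path after $w$ so that $d_e$ holds in the next block. The current block still spells $D$, since it is determined either by $\mathit{Init}$ or by the previous block and the value of $d$ at its own first state. Hence the $e$-successor of $D$ is also spelled.

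(ii) Unfold the winning set from the initial configuration, choosing both successors at universal configurations and one winning successor at existential ones. Replace each configuration by a path of $s$ states that spells it, and join its last state to the first states of its children. Make $d_e$ true on the paths of $e$-successors, and make $d$ constant on the first path. Add a root labelled $\#$. Every branch spells a computation, which gives clauses 1–3. Universal configurations have both children, which gives clause 4. ∎

**Theorem 5.6.** There are a finite vocabulary and a constant $\epsilon>0$ such that the following hold for star-free τPDL formulas over that vocabulary.

- (i) No deterministic Turing machine decides satisfiability in time $O(2^{\epsilon n})$.
- (ii) There are satisfiable formulas of arbitrarily large length $n$ all of whose models have at least $2^{\epsilon n}$ states.

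*Proof.* By Lemma 5.5, $T$ accepts iff $\mathit{Init}\wedge\forall\Omega.\Theta$ is satisfiable. For one direction, use $R_{a^*}\subseteq R_\Omega$. For the other, equip the tree with $R_\Omega=W^2$ and empty capabilities.

(i) By the time hierarchy theorem, some language is decidable in time $O(2^{2\ell})$ but not in time $O(2^\ell)$. Let $T$ accept it in alternating linear space. The resulting formulas have length at most $c\ell$ for a constant $c$. With $\epsilon\le1/(2c)$, an algorithm as in (i) would decide the language in time $O(2^\ell)$, a contradiction.

(ii) Let $T$ deterministically count to $2^\ell$ and then accept. In a model of the formula, all infinite $a$-paths from the satisfying state spell the same word. Blocks that spell different configurations must begin at different states, since otherwise splicing would give a path spelling another word. So the model has at least $2^\ell$ states, while $n=O(\ell)$. ∎

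Over a fixed vocabulary, length and bit length agree up to a constant factor. The bound $2^{\Theta(n)}$ is therefore tight in both measures. We turn to the case of unboundedly many nominals.

**Theorem 5.7.** Every language in $\mathrm{NTIME}(\ell^3)$ reduces in polynomial time to satisfiability of formulas of length $O(\ell)$ in τPDL with nominals. The formulas use one agent, and neither converse nor $\Box$. Consequently, if this satisfiability problem is decidable in deterministic time $2^{o(n^3)}$, then every language in $\mathrm{NTIME}(\ell^3)$ is decidable in deterministic time $2^{o(\ell^3)}$.

*Proof.* For a suitable $r=O(\ell)$, an input belongs to the language iff some table $y:\{1,\dots,r\}^3\to\{0,1\}$, listing the nondeterministic choices, passes a polynomial-time test. By [CKS81], the test can be run in alternating logarithmic space with read-only access to the input and to $y$.

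We simulate the test by a clocked alternating machine $T$ that uses linear space and is not given $y$. It stores an address $(j_1,j_2,j_3)$ by placing mark $i$ on cell $1+j_i$, for $i=1,2,3$. To read the addressed bit, it moves to cell $1$ and existentially enters one of two special states $g_0,g_1$. From $g_e$ it proceeds as if the bit were $e$.

Call a configuration *truthful for $y$* unless it is in some state $g_e$ with $y(j_1,j_2,j_3)\ne e$. Then $y$ passes the test iff $T$ has a winning set of configurations truthful for $y$.

Build $\mathit{Init}$ and $\Theta$ for $T$, with $s>r+1$. Let $M_i$ be the disjunction of the $P_\sigma$ whose symbol carries mark $i$. Let $H_e$ be the disjunction of those whose symbol contains $g_e$, and let $H=H_0\vee H_1$. Take nominals $o_1,\dots,o_r$, atomic programs $b_1,\dots,b_r$ and atomic formulas $X_{i,j}$. Let $\Theta'$ be the conjunction, for $i=1,2,3$ and $1\le j\le r$, of
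$$
\begin{aligned}
&M_i\to X_{i,0}, &&(\exists a.X_{i,j-1})\to X_{i,j},\\
&(H\wedge X_{1,j})\to C_\imath(o_j\Rightarrow\mathtt{ff}), &&(H\wedge X_{2,j})\to C_\imath(\mathtt{tt}\Rightarrow\neg o_j),\\
&(H_1\wedge X_{3,j})\to\neg C_\imath b_j, &&(H_0\wedge X_{3,j})\to(C_\imath b_j\wedge\neg C_\imath\Omega).
\end{aligned}
$$
The formula $\Phi=\mathit{Init}\wedge\forall a^*.(\Theta\wedge\Theta')$ has length $O(\ell)$.

Suppose that $\Phi$ has a model, in which $o_j$ denotes $c_j$. Define $y(j_1,j_2,j_3)=1$ iff $(c_{j_1},c_{j_2})\in R_{b_{j_3}}$. If a block spells a configuration in state $g_e$ with address $(j_1,j_2,j_3)$, then its first state satisfies $H_e$ and all three formulas $X_{i,j_i}$. By Example 4.4, $y(j_1,j_2,j_3)=e$. So the winning set of Lemma 5.5(i) is truthful, and $y$ passes the test.

Conversely, suppose that $y$ passes the test. Take the tree of Lemma 5.5(ii) for a truthful winning set. Add new states $c_1,\dots,c_r$, named by $o_1,\dots,o_r$ and incident with no $a$-edges. Define the relations $R_{b_j}$ on them from $y$ by the equivalence above, and put $R_\Omega=W^2$. Make $X_{i,j}$ true exactly where a state satisfying $M_i$ is reachable in $j$ steps.

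Let $w$ be a state of the tree satisfying $H$. The next $r$ states lie in its block, where the tree does not branch. So $w$ satisfies $X_{i,j}$ only for the component $j=j_i$ of the address of that block. Put
$$\imath^{\mathcal M}(w)=W^2\setminus\{(c_{j_1},c_{j_2})\}=R_{o_{j_1}\Rightarrow\mathtt{ff}}\cup R_{\mathtt{tt}\Rightarrow\neg o_{j_2}}.$$
All other capabilities are empty, so the premodel is normal. At $w$, the statement $C_\imath\Omega$ fails, and $C_\imath b_{j_3}$ holds iff $y(j_1,j_2,j_3)=0$. By truthfulness, $\Theta'$ holds throughout the tree. Hence the root satisfies $\Phi$. ∎

**Remark 5.8.** Guessing the kernel decides the extended language in nondeterministic time $2^{O(n)}$. If $\mathrm P=\mathrm{NP}$, padding turns this into deterministic time $2^{O(n)}$. An unconditional version of the cubic lower bound would therefore separate P from NP.

## 6 Conclusions and Further Work

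In the relational semantics, τPDL remains ExpTime-complete when converse, nominals and the universal modality are added. This settles the complexity of the extension by converse proposed in [KR19]. With a fixed number of nominals, the worst-case time and model size are both $2^{\Theta(n)}$. With unboundedly many nominals, capabilities can inspect a cubic number of edges between named states, and Theorem 5.7 gives conditional evidence that the resulting cubic exponent is necessary.

Our procedure builds exponentially many nodes even on easy inputs. It remains to combine links with an on-the-fly tableau such as that of [GW10], while keeping the linear exponent and the early detection of satisfiability of [KR19]. We have also not studied how the added operators should be interpreted in Hartonas's type semantics.
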